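\documentclass[11pt]{article}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs,array,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}

\newcommand{\bigO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\NCC}{\mathrm{NCC}}
\newcommand{\MPC}{\mathrm{MPC}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cC}{\mathcal C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cQ}{\mathcal Q}
\newcolumntype{L}[1]{>{\footnotesize\raggedright\arraybackslash}m{#1}}

\title{The Memory Threshold for Simulating the\\ Node-Capacitated Clique in MPC on Unlabeled Graphs}
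\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A node of the Node-Capacitated Clique ($\NCC$) may compute on the entire list of its neighbors' identifiers, whereas a machine in strongly sublinear Massively Parallel Computation ($\MPC$) may be unable to store this list. For unlabeled graph problems, however, a simulation is free to choose the identifiers. We ask how much memory per machine is needed when this freedom is used optimally. For every hereditary graph class the threshold is $n^{1-1/d}$, where $d$ is the VC-density of the class. The exponent is $0$ for planar graphs, $1/2$ for interval graphs and $1-1/a$ for graphs of constant arboricity $a$.

For constant $\delta>1-1/d$, every $\NCC$ algorithm with bandwidth and workspace $n^\delta$, not counting the read-only neighbor lists, can be simulated with $\bigO(n^\delta)$ words per machine and constant additive overhead. The main tool is a deterministic constant-round $\MPC$ algorithm for vertex orders of low crossing number that uses almost linear total memory. For constant $\delta<1-1/d$, we give unlabeled search problems that nodes solve without communication and that polynomially many machines cannot solve in a prescribed polynomial number of rounds. This lower bound is unconditional if local computation is unrestricted in both models. For nodes with polynomial time and polylogarithmic workspace, it holds in the random-oracle model.
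\end{abstract}

\clearpage
\tableofcontents
\newpage

\section{Introduction}

Distributed and massively parallel models charge for their input in different ways. In the node-capacitated clique $\NCC(C)$ \cite{AGG19}, each vertex of the input graph is a computer that holds its adjacency list for free, and only its communication is limited, to $C$ words per round. In the massively parallel computation model $\MPC(M,S)$ \cite{KSV10,BKS13}, the input counts towards the $S$ words of memory of each of the $M$ machines. If $S$ is linear in the number $n$ of vertices, one machine can play the role of one node, and simulations are well understood \cite{HP15,BDH18}. In the \emph{strongly sublinear regime}, where $S=n^\delta$ for a constant $\delta<1$, an adjacency list need not fit on a machine.

Schneider and Werthmann \cite{SW25} began the study of simulations in this regime. They show that the cost of simulating $\MPC$ in $\NCC$ is governed by the arboricity of the input graph. In the opposite direction, they show in the random-oracle model that the center of a star can evaluate a function of its \emph{edge labels} for which $\MPC$ needs $\Omega(n/S)$ rounds. To obtain a simulation, they therefore pass to unlabeled problems. They also take away the second large piece of local input, the list of neighbor identifiers, and replace it with port numbers and a membership test. The resulting model $\NCC_0^*$ is simulated on graphs of small arboricity.

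It is not clear that the lists have to go. Unlike labels, identifiers are no part of an unlabeled problem, so a simulation may replace them. On a star it can number the leaves consecutively, after which two words describe the whole list of the center. This leads to the following question, which to our knowledge has not been asked before.

\begin{quote}
\emph{On a given graph class, how much memory per machine does $\MPC$ need in order to simulate $\NCC$ algorithms for unlabeled problems, if the nodes keep full access to their neighbor lists?}
\end{quote}

We determine the exponent for every hereditary class. It is $1-1/d$, where $d$ is the VC-density, which measures how many different neighborhoods the vertices can have within a set of given size. Thus the two directions of simulation are controlled by different graph parameters. Some classes of unbounded arboricity, such as cographs, allow a simulation for every $\delta>0$, while graphs of arboricity two already require $\delta\ge 1/2$.

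\subsection{Models}
\label{sec:models}

The input is a graph $G=(V,E)$ with $n$ vertices and $m$ edges, and $N(v)$ is the set of neighbors of $v$. Vertices have distinct identifiers (IDs) from $\cI=\{1,\dots,n^\kappa\}$ for a fixed integer $\kappa\ge1$. The value $n$ is common knowledge and is assumed to be sufficiently large. A word has $\Theta(\log n)$ bits, and logarithms are binary. An execution with $R$ rounds of communication has $R+1$ \emph{phases} of local computation.

\subparagraph*{Node-Capacitated Clique} In $\NCC(C)$, every node is given its own ID, the set of all IDs and the sorted list of the IDs of its neighbors. It may exchange $C$ words per round with arbitrary nodes, and algorithms must never exceed this capacity. The weaker model $\NCC_0(C)$ \cite{ACC22} withholds the set of all IDs, and a node can contact only nodes whose IDs it has learned. Neither model limits local memory. We say that an algorithm has \emph{workspace} $w$ if the two lists of IDs reside on read-only tapes and everything else that a node stores at any time, including messages and output, fits in $w$ words.

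\subparagraph*{Massively Parallel Computation} In $\MPC(M,S)$, the vertices and edges are distributed arbitrarily over $M=\poly(n)$ machines. A machine exchanges at most $S$ words per round and computes within $S$ words of space. We write $\MPC^\infty(M,S)$ for the variant with unrestricted local computation. There a machine must begin and end each phase with at most $S$ words, but may use any amount of space in between. The first variant is the counterpart of $\NCC$ with bounded workspace, and the second is the counterpart of unrestricted $\NCC$.

\subparagraph*{Randomization and Oracles} Random bits are supplied on read-only tapes. Our simulations use no randomness of their own, and our lower bounds allow shared randomness. In the \emph{random-oracle model}, all nodes or machines have access to one uniformly random function $H$, which each of them may query $\poly(n)$ times per phase. Success probabilities are then also taken over $H$.

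\subsection{Simulations and Graph Classes}
\label{sec:definitions}

We use the notions of problem and simulation from \cite{SW25}.

\begin{definition}[Unlabeled problem, simulation]
A graph problem is \emph{unlabeled} if its input is a graph without labels and its set of legal outputs does not depend on the IDs. A $T$-round algorithm for a problem \emph{can be simulated} in another model if that model solves the problem in $\bigO(T+1)$ rounds.
\end{definition}

Which legal output an algorithm finds may well depend on the IDs, as when they serve as an initial coloring. Outputs are stored in distributed form, and we assume that the words that refer to vertices are marked as such. A simulation does not have to imitate the given execution, so an impossibility proof must rule out all algorithms for the problem.

\begin{definition}[VC-density]
The \emph{trace} of a vertex $v$ on a set $A\subseteq V$ is $N(v)\cap A$. Let $\pi_G(k)$ be the maximum number of distinct traces on a set of at most $k$ vertices, and let $\pi_\cG(k)=\max_{G\in\cG}\pi_G(k)$ for a graph class $\cG$. The \emph{VC-density} of $\cG$ is the infimum of all $d\ge1$ with $\pi_\cG(k)\in\bigO(k^d)$. If there is no such $d$, it is $\infty$, and we set $1/\infty=0$.
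\end{definition}

The function $\pi_\cG$ is also known as the neighborhood complexity or the shatter function of $\cG$. A class is \emph{hereditary} if it is closed under taking induced subgraphs. The VC-density is $1$ for all nowhere dense classes \cite{EGK17}, which include planar graphs and all proper minor-closed classes. It is also $1$ for classes of bounded twin-width \cite{BKR22}, which include cographs. It is $2$ for interval graphs and $a$ for the class of graphs of arboricity at most $a$ (Lemma~\ref{lem:examples}).

\subsection{Overview and Contributions}
\label{sec:overview}

Table~\ref{tab:results} places our bounds next to earlier ones. We outline the arguments here and give the proofs in Sections~\ref{sec:lower} and~\ref{sec:upper}. Corollary~\ref{cor:threshold} combines them into the threshold statement.

\begin{table}[t]
\centering
\setlength{\tabcolsep}{4pt}
\begin{tabular}{@{}L{.14\textwidth}L{.2\textwidth}L{.18\textwidth}L{.41\textwidth}@{}}
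\toprule
Source & Result & $S$ & Requirements \\
\midrule
\cite{HP15,BDH18} & $\NCC(n)\le\MPC$ & $n$ & $\bigO(n)$ memory per node \\
\cite[Thm.~32]{SW25} & $\NCC_0(1)\not\le\MPC$ & $n^\delta$, $\delta<1$ & edge labels, random oracle \\
\cite[Cor.~40]{SW25} & $\NCC_0^*(n^\delta)\le\MPC$ & $n^{4\delta}$, $\delta<1/4$ & unlabeled, no neighbor lists, memory and arboricity at most $n^\delta$ \\
\midrule
Thm.~\ref{thm:unconditional} & $\NCC_0(1)\not\le\MPC^\infty$ & $n^\delta$, $\delta<1-1/d$ & unlabeled search problem \\
Thm.~\ref{thm:oracle} & $\NCC_0(1)\not\le\MPC^\infty$ & $n^\delta$, $\delta<1-1/d$ & unlabeled search problem, random oracle; holds for efficient nodes \\
Thm.~\ref{thm:simulation}(a) & $\NCC(n^\delta)\le\MPC$ & $n^\delta$, $\delta>1-1/d$ & unlabeled, workspace $n^\delta$ \\
Thm.~\ref{thm:simulation}(b) & $\NCC(n^\delta)\le\MPC^\infty$ & $Tn^\delta$, $\delta>1-1/d$ & unlabeled, $1\le T\le\poly(n)$ rounds, at most $Tn^\delta$ output words per node \\
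\bottomrule
\end{tabular}
\caption{Simulations of $\NCC$ in $\MPC$, where $\le$ means ``can be simulated in'' and $S$ is given up to constant factors. The lower four rows hold for every hereditary class of VC-density $d$.}
\label{tab:results}
\end{table}

\subparagraph*{Impossibility Below the Threshold}
In our hard problem, the vertices must choose distinct tags, and every vertex must output the value of a fixed function $h$ on the set of tags of its neighbors. Nodes solve this at once by using their IDs as tags. An $\MPC$ algorithm can pick whichever tags it finds convenient, possibly depending on $h$, and we have to show that no choice helps.

As an example, take a random graph on $\sqrt n$ vertices, which we call hubs, and subdivide each edge once. The result has arboricity two and carries $\Theta(n)$ bits of entropy. For any choice of tags, the tag sets seen by the hubs determine the graph. Hence any collection of sets that serves most of these graphs has $2^{\Omega(\sqrt n)}$ members. Machines with much less than $\sqrt n$ memory cannot evaluate a suitable $h$ on so many sets. We find analogous instances in every hereditary class and prove the last step in two ways, by counting protocols and by a hash chain.

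\begin{theorem*}[cf.\ Thms.\ \ref{thm:unconditional}, \ref{thm:oracle}]
Let $\cG$ be hereditary with VC-density $d$, and let $S=n^\delta$ for a constant $0<\delta<1-1/d$. Some unlabeled search problem is solvable in $0$ rounds in $\NCC_0(1)$, but not in $2^S$ rounds in $\MPC^\infty(\poly(n),S)$, even on the connected graphs of $\cG$. In the random-oracle model, with $2^S$ replaced by any fixed polynomial, the nodes need only polynomial time and $\bigO(\log n)$ words of workspace.
\end{theorem*}

\subparagraph*{Simulation Above the Threshold}
By a classical theorem of Welzl \cite{Wel88,CW89}, a graph with $\pi_G(k)\in\bigO(k^d)$ has a vertex order in which every neighborhood is a union of roughly $n^{1-1/d}$ intervals. If the positions in this order are used as IDs, every neighbor list fits on a machine. The difficulty is to find the order in constantly many rounds. The classical construction selects one pair of vertices at a time and reweights the neighborhoods after each choice. Moreover, a bound on the average number of intervals is not enough, because a single long list blocks the simulation.

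We group the vertices into cells by their traces on a growing set of \emph{pivots}, and we cut the cells into blocks of small polynomial size. We then add a few pivots, such that no neighborhood separates many of the pairs within blocks that the pivots leave together. These pairs can be contracted at low cost. The surviving vertices of a block now lie in different cells, so all cells shrink by a polynomial factor. After constantly many steps the cells are singletons, and the bound on $\pi_G$ shows that few vertices are left. We repeat this constantly many times and read the order off the contractions.

\begin{theorem*}[cf.\ Thm.\ \ref{thm:order}]
Fix constants $d\ge1$ and $\delta,\eps\in(0,1)$. On graphs with $\pi_G(k)\in\bigO(k^d)$, an order in which every neighborhood consists of at most $n^{1-1/d+\eps}$ intervals can be computed deterministically in $\bigO(1)$ rounds of $\MPC$ with local memory $n^\delta$ and total memory $(n+m)n^\eps$.
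\end{theorem*}

\begin{theorem*}[cf.\ Thm.\ \ref{thm:simulation}]
Let $\cG$ have VC-density $d$, and fix constants $\delta\in(1-1/d,1)$ and $\eps>0$. A $T$-round $\NCC(n^\delta)$ algorithm with workspace $n^\delta$ for an unlabeled problem on $\cG$ can be simulated in $T+\bigO(1)$ rounds of $\MPC(M,S)$ with $S\in\bigO(n^\delta)$, provided that $M\ge n$ and $MS\ge mn^\eps$.
\end{theorem*}

For example, on planar graphs and for every $\delta>0$, such algorithms transfer to $\MPC(n,\bigO(n^\delta))$. Conversely, $\MPC(n,n^\delta)$ algorithms on planar graphs transfer to $\NCC(n^\delta)$ for the output-compatible problems of \cite[Thm.~18]{SW25}. Both directions preserve the total bandwidth up to a constant factor.

\subparagraph*{Scope} We determine the exponent and do not treat the boundary case $\delta=1-1/d$. Our hard problems have many legal outputs, and the proofs rely on this. We leave open whether unlabeled decision problems can be simulated with less memory.

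\subsection{Further Related Work}

\subparagraph*{Simulations in $\MPC$}
The closest work is \cite{SW25}. The idea of compressing neighborhoods by renumbering appears in its Section~5.1, where each low-depth forest of a forest decomposition is numbered separately so that siblings are consecutive. A node can then reach its neighbors through helper machines, at the price of communication. Our nodes may read their entire lists within one phase, so we need a single numbering for the whole graph. Section~\ref{sec:ports} compares the two settings. An unconditional separation on unlabeled graphs is given in \cite[Thm.~29]{SW25}. It collects the graph at one node in polynomially many rounds and exploits the space bound on local computation, which $\MPC^\infty$ does not have.

\subparagraph*{Orders of Low Crossing Number}
These orders originate in range searching \cite{Wel88,CW89}. Alon \cite{Alo22} and Bonnet, Duron, Sylvester and Zamaraev \cite{BDSZ24} use them to encode neighborhoods in adjacency labels. The latter work also exploits that many traces force a hereditary class to contain many graphs, which is the idea behind our Lemma~\ref{lem:family}. Faster sequential constructions are due to Har-Peled \cite{Har09} and to Csik\'os and Mustafa \cite{CM26}. For linear neighborhood complexity, Dreier and Kuske \cite{DK26} obtain randomized near-linear time with a logarithmic number of iterations, each of which contracts vertices with equal traces, as we do. For geometric inputs, partition trees have been built in $\MPC$ \cite{AFMN16}. We know of no earlier constant-round construction of low-crossing orders from a bound on the shatter function alone.

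Our selection of pivots uses established derandomization ideas, namely pairwise independent sampling for parallel set cover \cite{BRS94} and gradual sparsification in low-space $\MPC$ \cite{CDP21}. See \cite{CDMV26} for recent deterministic hitting set algorithms in this model.

\subparagraph*{Lower Bound Techniques}
Counting protocols is a known source of non-explicit lower bounds in the congested clique \cite{DKO14,KS18}. Hash chains as hard functions for $\MPC$ are due to Chung, Ho and Sun \cite{CHS20} and are adapted in \cite{SW25}. In these works the argument of the hard function is dictated by the input, whereas here the algorithm takes part in choosing it. Some device such as counting or an oracle is to be expected, since a super-constant round lower bound for a polynomial-time problem with polynomially many strongly sublinear machines would separate $\mathsf{P}$ from $\mathsf{NC}^1$ \cite{RVW18}.

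\section{Impossibility of Simulation Below the Threshold}
\label{sec:lower}

We first define the problem and its hard instances, which are shared by both lower bounds.

\begin{definition}[Neighborhood fingerprinting]
Let $h$ map the subsets of $\cI$ to bit strings, for each $n$. A legal output of the problem $\Pi_h$ assigns to every vertex $v$ a \emph{tag} $\rho(v)\in\cI$ and a string $z(v)$, such that $\rho$ is injective and $z(v)=h(\rho(N(v)))$ for all $v$.
\end{definition}

The definition does not mention the IDs of the vertices, so $\Pi_h$ is unlabeled. If $h$ is computable, then $\NCC_0(1)$ solves $\Pi_h$ in $0$ rounds by taking $\rho(v)$ to be the ID of $v$. We call an output \emph{well-formed} if it assigns a pair $(\rho(v),z(v))$ to every vertex and $\rho\colon V\to\cI$ is injective.

\subsection{Hard Instances in Every Hereditary Class}

\begin{definition}
\label{def:family}
Let $G^*$ be a graph whose vertex set is the disjoint union of a set $A$ of $k\ge1$ \emph{hubs}, a set $D$, and vertices $b_{i,j}$ for $1\le i\le L$ and $j\in\{0,1\}$. Suppose that the trace of each $b_{i,j}$ on $A$ is nonempty and is shared by no other vertex of $G^*$. For $x\in\{0,1\}^L$, let $G_x$ be the subgraph induced by $A\cup D\cup\{b_{1,x_1},\dots,b_{L,x_L}\}$. We call $(G_x)_x$ a \emph{$(k,L)$-family} of order $n=k+|D|+L$.
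\end{definition}

The vertices of $G_x$ receive the IDs $1,\dots,n$ in the order $A,D,b_{1,x_1},\dots,b_{L,x_L}$, with fixed orders on $A$ and $D$. A collection $\cC$ of subsets of $\cI$ \emph{serves} $x$ if there is an injective map $\rho\colon V(G_x)\to\cI$ such that $\rho(N_{G_x}(u))\in\cC$ for all hubs $u$.

\begin{lemma}
\label{lem:serve}
In a $(k,L)$-family, a collection $\cC$ serves at most $|\cC|^k$ strings $x$.
\end{lemma}

\begin{proof}
It suffices to show that the tuple $(Y_u)_{u\in A}$ with $Y_u=\rho(N_{G_x}(u))$ determines $x$, without knowledge of $\rho$. For $y\in\cI$, the set $\{u\in A: y\in Y_u\}$ is empty if no vertex has tag $y$. Otherwise it is the trace of the unique vertex with this tag. Thus the tuple determines the set of nonempty traces that occur in $G_x$. This set contains the trace of $b_{i,j}$ if and only if $x_i=j$.
\end{proof}

The ratio $L/k$ is therefore the number of bits that some hub has to account for. The next lemma relates it to the VC-density.

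\begin{lemma}
\label{lem:family}
Let $\cG$ be hereditary with VC-density $d\le\infty$, and let $0<\gamma<1-1/d$. For infinitely many $n$ there is a $(k,L)$-family of order $n$ with $L/k\ge n^\gamma$ whose members are connected and belong to $\cG$.
\end{lemma}

\begin{proof}
Choose $d'\in(1,d)$ with $\gamma<1-1/d'$. Since $\pi_\cG(k)\notin\bigO(k^{d'})$, there are infinitely many $k_0$ for which some $G\in\cG$ has at least $4k_0^{d'}$ traces on a set $A_0$ of at most $k_0$ vertices. We can then pick a set $B_0$ of $\lceil k_0^{d'}\rceil$ vertices outside $A_0$ whose traces are distinct and nonempty.

Consider the bipartite graph formed by the edges between $A_0$ and $B_0$. Each of its components meets $A_0$, so some component has sides $A\subseteq A_0$ and $B\subseteq B_0$ with $|B|/|A|\ge k_0^{d'-1}$. Let $k=|A|$. The traces of the vertices of $B$ on $A$ are still distinct and nonempty. By repeatedly adding a vertex of $B$ that joins two components, we find $D\subseteq B$ with $|D|\le k-1$ such that $G[A\cup D]$ is connected.

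Remove from $B\setminus D$ the at most $k$ vertices that have the same trace on $A$ as some vertex of $A$. Remove one more vertex if an odd number is left, and pair up the rest as the $b_{i,j}$. This gives a $(k,L)$-family with $2L\ge|B|-2k$. Its members are induced subgraphs of $G$, and they are connected because each $b_{i,j}$ has a neighbor in $A$. We have
\[
L/k\ge k_0^{d'-1}/2-1 \qquad\text{and}\qquad L\le n\le 3k_0^{d'}.
\]
Since $d'-1>\gamma d'$, it follows that $L/k\ge n^\gamma$ for large $k_0$, and $n$ tends to infinity with $k_0$.
\end{proof}

\subsection{Unconditional Impossibility}

\subparagraph*{Preliminaries} For a given $n$, an \emph{$s$-bit protocol} consists of a number of machines and a number of phases, both at most $2^s$, and one function $\{0,1\}^s\to\{0,1\}^s$ for each machine and phase. The argument encodes the data with which the machine starts the phase, including its incoming messages. The value encodes the data it keeps and the messages it sends or, in the last phase, its part of the output. We fix these encodings once and for all, and we deal the sorted input records to the machines in round-robin order. An execution fails if some string does not fit or cannot be parsed. The number of $s$-bit protocols is at most
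\[
2^{2s}\cdot 2^{s\cdot 2^{3s}}\le 2^{2^{4s}}.
\]
Once its random tapes are fixed, an $\MPC^\infty(\poly(n),S)$ algorithm with at most $2^S$ rounds is an $s$-bit protocol for some $s\in\bigO(S\log n)$ with $s\ge\log n$. This includes non-uniform algorithms.

\begin{theorem}
\label{thm:unconditional}
There is a computable $h$ with values in $\{0,1\}^4$ for which the following holds. Let $\cG$ be hereditary with VC-density $d$, and let $S\in\bigO(n^\delta)$ for a constant $0<\delta<1-1/d$. Every $\MPC^\infty(\poly(n),S)$ algorithm for $\Pi_h$ with at most $2^S$ rounds has success probability below $1/2$ on some connected $n$-vertex graph of $\cG$, for infinitely many $n$. In contrast, $\NCC_0(1)$ solves $\Pi_h$ in $0$ rounds.
\end{theorem}

\begin{proof}
Fix $n\ge2$, a $(k,L)$-family of order $n$, an integer $s$ with $\log n\le s\le L/(10k)$, and an $s$-bit protocol. Choose the values $h(Y)\in\{0,1\}^4$ for $Y\subseteq\cI$ independently and uniformly. Let $p(h)$ be the fraction of strings $x$ for which the protocol solves $\Pi_h$ on $G_x$. The outputs of the protocol do not depend on $h$.

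Let $t=2^{5s}$ and draw $x^{(1)},\dots,x^{(t)}\in\{0,1\}^L$ independently and uniformly. In step $j$, we reveal $x^{(j)}$ and the output of the protocol on $G_{x^{(j)}}$. If the output is well-formed, we also reveal $h(\rho(N(u)))$ for the $k$ hubs $u$. The step \emph{succeeds} if the output is well-formed and correct at all hubs.

Before step $j$, the function $h$ has been revealed on a collection $\cC$ of at most $kt\le2^{6s}$ sets. By Lemma~\ref{lem:serve}, $\cC$ serves $x^{(j)}$ with probability at most $2^{6sk-L}\le2^{-4sk}\le1/16$. If it does not, then a well-formed output commits to a value of $h$ that has not been revealed, and this value is right with probability $1/16$. Hence each step succeeds with probability at most $1/8$, conditioned on any history. It follows that $\mathbb E[p(h)^t]\le8^{-t}$, and Markov's inequality gives
\[
\Pr[p(h)\ge1/2]\le4^{-t}.
\]

A family of order $n$ is specified by $k$, $L$ and a graph on at most $2n$ vertices, so there are at most $n^22^{2n^2}\le2^{2^{4s}}$ families. A union bound over all admissible values of $s$, families and protocols shows that $p(h)\ge1/2$ occurs for one of them with probability at most
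\[
\sum_{s\ge1}4^{2^{4s}-2^{5s}}\le\sum_{s\ge1}4^{-s}<1.
\]
So for each $n$ there is a function $h$ with $p(h)<1/2$ in all these cases. This property can be checked by exhaustive search. We take the lexicographically first such function, which makes $h$ computable.

Now let $\cG$ and an algorithm be given. Choose $\gamma\in(\delta,1-1/d)$ and take a family of large order $n$ from Lemma~\ref{lem:family}. For every choice of the random tapes, the algorithm is an $s$-bit protocol with $\log n\le s\le n^\gamma/10\le L/(10k)$. It therefore solves fewer than half of the instances $G_x$. Averaging over the tapes, some $G_x$ is solved with probability below $1/2$.
\end{proof}

\subsection{Impossibility with Efficient Nodes}

The function in Theorem~\ref{thm:unconditional} is expensive to evaluate. In the random-oracle model we can replace it with a hash chain in the style of \cite{CHS20}.

\subparagraph*{Preliminaries} Let $\ell=\lceil\log n\rceil^2$, and let $H\colon\{0,1\}^\ell\times\{0,1\}^\ell\to\{0,1\}^\ell$ be the oracle. We call the two halves of a query its \emph{state} and its \emph{symbol}, and we encode the elements of $\cI$ and a \emph{marker} $\#$ as distinct symbols. Fix an integer $c\ge1$ and let $K=n^c$. For $Y\subseteq\cI$, write $\vec Y$ for the sorted list of its elements. Let $y_1,\dots,y_J$ be the symbols of the word
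\[
\#\,\vec Y\,\#\,\vec Y\,\#\cdots\#\,\vec Y\,\#
\]
with $K$ copies of $\vec Y$ and $K+1$ markers. Put $z_0=0^\ell$, $q_j=(z_{j-1},y_j)$ and $z_j=H(q_j)$ for $1\le j\le J$. We define $h(Y)=z_J$ and write $\Pi^H_c$ for the resulting problem $\Pi_h$. A node evaluates $h$ by scanning its neighbor list $K$ times, while it stores one state and a few counters.

\begin{theorem}
\label{thm:oracle}
In the random-oracle model, $\NCC_0(1)$ solves $\Pi^H_c$ in $0$ rounds with polynomial local time and workspace $\bigO(\log n)$. Let $\cG$ be hereditary with VC-density $d$, and let $S\in\bigO(n^\delta)$ for a constant $0<\delta<1-1/d$. Every $\MPC^\infty(\poly(n),S)$ algorithm for $\Pi^H_c$ with fewer than $n^c$ rounds and $\poly(n)$ queries per machine and phase has success probability $o(1)$ on some connected $n$-vertex graph of $\cG$, for infinitely many $n$.
\end{theorem}

\begin{proof}
Only the lower bound remains to be shown. Choose $\gamma\in(\delta,1-1/d)$, take a family from Lemma~\ref{lem:family}, and run the algorithm on $G_x$ for a uniform $x$ that is independent of $H$. We fix the random tapes and prove that the success probability over $x$ and $H$ is $o(1)$, uniformly in the tapes. There are $M$ machines and at most $K$ phases. A machine starts each phase with a string of $s\in\bigO(n^\delta\log n)$ bits and makes at most $q=\poly(n)$ queries in it.

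\emph{Sets that can be scanned in one phase.} We define a collection $\cC$ that depends on $H$ but not on $x$. For each machine, each phase and each string in $\{0,1\}^s$, let $\cQ$ be the set of queries that the machine makes in that phase when started on that string, cut off after $q$ queries. We skip $\cQ$ unless $H$ is injective on it. If it is, every query has at most one \emph{predecessor} in $\cQ$, meaning a query whose answer equals its state. From each query in $\cQ$ with symbol $\#$, follow predecessors until a query with symbol $\#$ is reached again. If this happens, and the symbols passed on the way form a subset of $\cI$, add this subset to $\cC$.

We have $|\cC|\le MK2^sq$, and hence $\log|\cC|\le n^\gamma/2\le L/(2k)$ for large $n$. By Lemma~\ref{lem:serve}, $\cC$ serves $x$ with probability at most $2^{-L/2}=o(1)$.

\emph{Excluding lucky guesses.} If the output is well-formed, let a verifier evaluate $h(\rho(N(u)))$ for all hubs $u$ after the last phase. The machines and the verifier together make at most $Q=\poly(n)$ queries. For a machine $i$, \emph{schedule $i$} lists these queries phase by phase and, within a phase, machine by machine with $i$ first. The queries of the verifier come last. A query is \emph{fresh} at its first occurrence. The schedule is \emph{clean} if the answer to every fresh query differs from
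\begin{enumerate}[(i)]
\item the answers to all earlier queries,
\item the states of all queries up to and including this one, and
\item all output values $z(v)$, in case the query is made by the verifier.
\end{enumerate}
Machines do not interact within a phase. So in each schedule, the next query and the values excluded for it are determined by $x$ and the earlier answers. The answer to a fresh query is uniform given this information. Thus all $M$ schedules are clean, except with probability $MQ(2Q+n)2^{-\ell}=o(1)$.

\emph{A correct output requires that $\cC$ serves $x$.} Suppose that all schedules are clean and that the output is legal. Fix a hub $u$, and let $q_1,\dots,q_J$ be the chain for $Y=\rho(N(u))$. By (ii), in every schedule the first occurrence of $q_j$ precedes all occurrences of $q_{j+1}$. By (iii) and $H(q_J)=z(u)$, the first occurrence of $q_J$ is not due to the verifier. Hence every $q_j$ is asked by some machine, and the first phase $t_j$ in which this happens is non-decreasing in $j$.

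There are $K+1$ markers and at most $K$ phases, so two consecutive marker positions $j<j'$ satisfy $t_j=t_{j'}=:t$. Let $i$ be a machine that asks $q_{j'}$ in phase $t$. In schedule $i$, the queries $q_j,\dots,q_{j'-1}$ all occur before this query, and none of them occurs before phase $t$. Since $i$ comes first in phase $t$, machine $i$ itself asks all of them in this phase. By (i), $H$ is injective on its queries. Following predecessors from $q_{j'}$ therefore leads to $q_j$ and passes exactly the elements of $Y$, so $Y\in\cC$.

This holds for every hub, so $\cC$ serves $x$. The success probability is thus at most the sum of the two $o(1)$ terms above.
\end{proof}

\section{NCC Simulation in MPC Above the Threshold}
\label{sec:upper}

We now show that the exponent $1-1/d$ is attained. Sections~\ref{sec:pivots} and~\ref{sec:order} describe a preprocessing that computes new IDs, and Section~\ref{sec:simulation} runs the given algorithm with these IDs.

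In the preprocessing, $\delta,\eps\in(0,1)$ are arbitrary constants and $S\ge n^\delta$. We let $\eta=\min\{\delta,\eps\}/20$, and we let $g$ be the power of two with $n^\eta\le g<2n^\eta$. Any quantity that is polynomial in $n$ drops below $1$ after $\bigO(1)$ divisions by $g$. We freely use the constant-round routines for sorting, aggregation, lookups and copying from Appendix~\ref{app:routines}.

\subsection{Deterministic Pivot Selection}
\label{sec:pivots}

Suppose that every vertex $v$ covers a subset $P_v$ of a set of $p$ items. Sequentially, we could keep selecting a vertex that covers more than $\lambda$ new items. After at most $p/\lambda$ selections no such vertex would be left. The following lemma achieves this in constantly many rounds, at the cost of a factor $\bigO(g^4)$.

\begin{lemma}
\label{lem:pivots}
Let $P$ be a set of at most $p$ items, where $1\le p\le\poly(n)$, and let $\lambda\ge1$. Let sets $P_v\subseteq P$ for $v\in V$ be given as $I$ records $(v,e)$ with $e\in P_v$. In $\bigO(1)$ rounds and with total memory $\bigO(g^9(n+I))$, we can deterministically compute a set $A'\subseteq V$ of size $\bigO(1+g^4p/\lambda)$ such that
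\[
\Big|P_v\setminus\bigcup_{u\in A'}P_u\Big|\le\lambda\qquad\text{for all }v\in V.
\]
\end{lemma}

\begin{proof}
We start with $A'=\emptyset$. An item is \emph{open} if it lies in no $P_u$ with $u\in A'$, and a vertex $v$ is \emph{heavy} if $P_v$ contains more than $\lambda$ open items. Let $U$ be the set of heavy vertices. The \emph{weight} of an open item $e$ is the number of $u\in U$ with $e\in P_u$. The total weight $W$ satisfies $\lambda|U|\le W\le np$, and we are done once $W=0$.

We describe an iteration that adds $\bigO(1+g^4p/\lambda)$ vertices to $A'$, such that the items that stay open have total weight at most $W/g$. Weights are frozen during an iteration and can only decrease when they are recomputed. Hence $\bigO(1)$ iterations suffice.

Let $\theta=W/(2gp)$. If $\theta<g^2$, then $|U|\le W/\lambda<2g^3p/\lambda$, and we add all of $U$. Otherwise, let $s\in\bigO(1)$ be the largest integer with $(2g)^sg^2\le\theta$. We construct sets $U=U_0\supseteq U_1\supseteq\dots\supseteq U_s$ with $|U_{i+1}|\le\lceil|U_i|/g\rceil$ and add $U_s$ to $A'$. By the maximality of $s$ we have $g^s>\theta/(2^{s+1}g^3)$, so
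\[
|U_s|\le1+\frac{W}{\lambda g^s}\le1+\frac{2^{s+2}g^4p}{\lambda}.
\]

Call an open item \emph{alive at level $i$} if it lies in $P_u$ for at least $\theta/(2g)^i$ vertices $u\in U_i$. The items that are not alive at level $0$ have total weight at most $p\theta=W/(2g)$. The items that are alive at level $s$ are covered by $U_s$. It therefore suffices to choose each $U_{i+1}$ such that the items alive at level $i$ but not at level $i+1$ have total weight $\bigO(W/g^2)$. For large $n$, these $s$ losses add up to at most $W/(2g)$.

\emph{Choosing $U_{i+1}$.} Let $\mathbb F$ be the field with $g^3$ elements, written as bit strings, and let $t\in\bigO(1)$ satisfy $g^{3t}\ge n$. Associate with each $j\in\{0,\dots,n-1\}$ a distinct polynomial $f_j$ of degree less than $t$ over $\mathbb F$. For a seed $(\alpha,\beta,\xi)\in\mathbb F^3$, let $\varphi(j)\in\{0,\dots,g-1\}$ be given by the first $\log g$ bits of $\beta f_j(\alpha)+\xi$. Number the vertices of $U_i$ consecutively from $0$, and select those whose number has the form $jg+\varphi(j)$. Every seed selects at most $\lceil|U_i|/g\rceil$ vertices.

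For a uniform seed, each vertex is selected with probability $1/g$. Two vertices with the same $j$ are never both selected. For $j\ne j'$, we have $f_j(\alpha)=f_{j'}(\alpha)$ with probability at most $t/g^3$. Conditioned on any $\alpha$, the value $\varphi(j)$ is uniform, and it is independent of $\varphi(j')$ whenever $f_j(\alpha)\ne f_{j'}(\alpha)$. Thus any two vertices are both selected with probability at most $1/g^2+t/g^4$.

Consider an item $e$ that is alive at level $i<s$, and let $Z$ count the selected vertices $u$ with $e\in P_u$. Its mean $\mu$ and its variance satisfy
\[
\mu\ge\frac{\theta}{(2g)^ig}\ge2g^2 \qquad\text{and}\qquad \operatorname{Var}Z\le\mu+\frac{t\mu^2}{g^2}.
\]
The item is alive at level $i+1$ if $Z\ge\mu/2$. By Chebyshev's inequality, this fails with probability at most $4/\mu+4t/g^2\in\bigO(1/g^2)$. So some seed loses weight $\bigO(W/g^2)$.

To find such a seed, we make one copy of the records for each of the $g^9$ seeds. One aggregation computes $Z$ for every seed and item, a second one computes the lost weight of every seed, and a third one finds the minimum. The set $U$, the weights and the numbering of $U_i$ are obtained by aggregation and prefix sums. Each level thus takes $\bigO(1)$ rounds within the stated memory.
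\end{proof}

\subsection{Computing the Identifiers}
\label{sec:order}

We maintain a set $X\subseteq V$ of \emph{active} vertices and a set $A\subseteq V$ of \emph{pivots}. The \emph{cells} are the classes of active vertices with equal traces on $A$. A vertex $v$ \emph{splits} a set if the set contains both a vertex in $N(v)$ and a vertex outside $N(v)$. For a parameter $\lambda\ge1$, a \emph{contraction step} proceeds as follows.

\begin{enumerate}
\item Cut each cell $Q$ into $\lceil|Q|/g\rceil$ \emph{blocks} of at most $g$ vertices.
\item Let $P$ be the set of pairs of vertices in a common block, and let $P_v$ consist of the pairs in $P$ that $v$ splits. Compute $A'$ by Lemma~\ref{lem:pivots} with $p=g|X|$, and add $A'$ to $A$.
\item Partition each block into \emph{groups} of vertices with equal traces on the new set $A$. The vertex with the smallest ID in a group is its \emph{representative}. Only the representatives stay active.
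\end{enumerate}

\begin{lemma}
\label{lem:step}
A contraction step takes $\bigO(1)$ rounds with total memory $\bigO(g^{10}(n+m))$, and it has the following properties.
\begin{enumerate}[(i)]
\item It adds $\bigO(1+g^5|X|/\lambda)$ pivots.
\item Every vertex splits at most $\lambda$ of its groups.
\item If all cells have size at most $b$ before the step, they have size at most $\lceil b/g\rceil$ after it.
\end{enumerate}
\end{lemma}

\begin{proof}
Property (i) is the size bound of Lemma~\ref{lem:pivots}. For (ii), a group that is split by $v$ contains a pair from $P_v$. The two vertices of this pair have the same trace on $A'$, so the pair lies in no $P_u$ with $u\in A'$. There are at most $\lambda$ such pairs, and the groups are disjoint. For (iii), the set $A$ only grows, so each new cell is contained in an old cell $Q$. Representatives from the same block have different traces on the new set $A$. Hence the new cell contains at most one vertex from each block of $Q$.

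Cells and groups are computed with Lemma~\ref{lem:naming}, and blocks by ranking the vertices within their cells. To list the sets $P_v$, we create a record $(v,\{x,y\})$ for every active $x$, every $v\in N(x)$ and every other vertex $y$ in the block of $x$. These are at most $2gm$ records. The pair $\{x,y\}$ belongs to $P_v$ precisely if its record was created once, which we detect by sorting. The memory bound now follows from Lemma~\ref{lem:pivots}.
\end{proof}

\begin{theorem}
\label{thm:order}
Fix constants $c,d\ge1$ and $\delta,\eps\in(0,1)$, and let $S\ge n^\delta$ and $MS\ge(n+m)n^\eps$. Given a graph $G$ with $\pi_G(k)\le ck^d$ for all $k\ge1$, a deterministic $\MPC(M,S)$ algorithm computes in $\bigO(1)$ rounds a bijection $\sigma\colon V\to\{1,\dots,n\}$ such that every set $\sigma(N(v))$ is a union of at most $n^{1-1/d+\eps}$ intervals.
\end{theorem}

\begin{proof}
Let $\lambda=\lceil g^7n^{1-1/d}\rceil$ and $r=\lceil\log_gn\rceil\in\bigO(1)$. Initially all vertices are active. A \emph{stage} resets $A$ to the empty set and then performs $r$ contraction steps.

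Suppose that a stage starts with $n'\le n$ active vertices. By Lemma~\ref{lem:step}(i) and $n'\le(n')^{1/d}n^{1-1/d}$, it ends with
\[
|A|\in\bigO\big(1+g^5n'/\lambda\big)\subseteq\bigO\big(1+(n')^{1/d}/g^2\big).
\]
By Lemma~\ref{lem:step}(iii), all cells are singletons at the end of the stage. The remaining active vertices thus have distinct traces on $A$, so their number is at most
\[
\pi_G(|A|)\in\bigO(1+n'/g^{2d}).
\]
For large $n$ this is at most $\max\{g,n'/g\}$. After $r$ stages, at most $g$ vertices are therefore active. In one last step we contract them as a single group. In total there are $\tau=r^2+1$ steps. In each of them, all groups have size at most $g$ and every vertex splits at most $\lambda$ groups.

For $x\in V$, let $a_0(x)=x$, and let $a_i(x)$ be the representative of the group of $a_{i-1}(x)$ in step $i$. We sort the vertices lexicographically by $(a_\tau(x),\dots,a_0(x))$ and let $\sigma(x)$ be the rank of $x$. Since $a_i(x)$ determines $a_{i+1}(x),\dots,a_\tau(x)$, every set of the form $\{x:a_i(x)=y\}$ is an interval of this order.

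Fix a vertex $v$, and let $F_i=\{x\in V:a_i(x)\in N(v)\}$. Then $F_0=N(v)$, and $F_\tau$ is $\emptyset$ or $V$. The symmetric difference of $F_{i-1}$ and $F_i$ is the disjoint union of the intervals $\{x:a_{i-1}(x)=y\}$, taken over those $y$ for which exactly one of $y$ and its representative in step $i$ lies in $N(v)$. Each such $y$ belongs to a group that $v$ splits, so there are at most $g\lambda$ of them.

Consequently, $N(v)$ is a symmetric difference of at most $\tau g\lambda+1$ intervals. Each of them contributes at most two boundaries, so $N(v)$ is also a union of at most $\tau g\lambda+1\in\bigO(g^8n^{1-1/d})$ intervals. As $g^{10}\in\bigO(n^{\eps/2})$, both this number and the memory needed by Lemma~\ref{lem:step} meet the claimed bounds for large $n$. The sorting keys have $\bigO(1)$ words and are obtained by $\tau$ lookups.
\end{proof}

\subsection{Simulation}
\label{sec:simulation}

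Theorem~\ref{thm:order} works for every $\delta>0$. The condition $\delta>1-1/d$ enters only now, when the intervals of a neighborhood are gathered on one machine.

\begin{theorem}
\label{thm:simulation}
Let $\cG$ have finite VC-density $d$, and fix constants $\delta\in(1-1/d,1)$ and $\eps>0$. Let $\cA$ be a $T$-round $\NCC(C)$ algorithm for an unlabeled problem on $\cG$, and let $C\le w\le\poly(n)$. There is $S\in\Theta(w+n^\delta)$ such that the following holds whenever $M\ge n$ and $MS\ge mn^\eps$.
\begin{enumerate}[(a)]
\item If $\cA$ has workspace $w$, it can be simulated in $T+\bigO(1)$ rounds of $\MPC(M,S)$.
\item If $CT\le w$ and each node outputs at most $w$ words, then $\cA$ can be simulated in $T+\bigO(1)$ rounds of $\MPC^\infty(M,S)$, regardless of its workspace.
\end{enumerate}
Both statements also hold in the random-oracle model.
\end{theorem}

\begin{proof}
Choose constants $d'>d$ and $0<\eps'<\min\{\delta,\eps\}$ with $1-1/d'+\eps'\le\delta$. Then $\pi_\cG(k)\in\bigO(k^{d'})$, and $MS\ge\max\{n^{1+\delta},mn^\eps\}\ge(n+m)n^{\eps'}$ for large $n$. Theorem~\ref{thm:order} yields a numbering $\sigma$ in which every neighborhood consists of at most $n^\delta$ intervals.

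We replace each edge $\{u,v\}$ by the two records $(\sigma(u),\sigma(v))$ and $(\sigma(v),\sigma(u))$. A record $(i,j)$ starts a maximal interval if $(i,j-1)$ is not a record, and it ends one if $(i,j+1)$ is not a record. We test this by lookups and send the starts and ends to the $i$-th machine, which receives $\bigO(n^\delta)$ words.

The $i$-th machine now runs the program of the node with ID $i$ in the execution of $\cA$ on $G$ with IDs $\sigma$. The set of all IDs is $\{1,\dots,n\}$. Any entry of the neighbor list can be recomputed from the stored intervals with $\bigO(1)$ additional words. A message for ID $j$ goes to the $j$-th machine, so one round of $\cA$ takes one round of $\MPC$.

In case (a), the machine stores the workspace of its node. In case (b), it stores all messages received so far together with their round numbers, which takes $\bigO(CT)$ words. In each phase it recomputes the state of the node from these messages and the intervals. Oracle queries of the node are passed on to the oracle.

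The execution produces a legal output for $G$ with IDs $\sigma$, with the success probability of $\cA$. A final lookup replaces every output word that refers to a vertex with the original ID of that vertex. Since the problem is unlabeled, the result is legal for the original input.
\end{proof}

The proof also allows input labels of $\bigO(1)$ words on the vertices, as long as the legal outputs do not depend on the IDs. Each label is simply sent to the machine of its vertex. In case (a), polynomial local running time is preserved. Together with Section~\ref{sec:lower}, we obtain the threshold.

\begin{corollary}
\label{cor:threshold}
Let $\cG$ be hereditary with VC-density $d\le\infty$, and let $\delta\in(0,1)$ be a constant other than $1-1/d$. The following are equivalent, where all algorithms are for unlabeled problems on $\cG$.
\begin{enumerate}[(i)]
\item $\delta>1-1/d$.
\item Every constant-round $\NCC(n^\delta)$ algorithm with at most $n^\delta$ output words per node can be simulated in $\MPC^\infty(\poly(n),\bigO(n^\delta))$.
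\item In the random-oracle model, every $\NCC(n^\delta)$ algorithm with workspace $n^\delta$ can be simulated in $\MPC(\poly(n),\bigO(n^\delta))$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:simulation}, (i) implies (ii) and (iii). If $\delta<1-1/d$, then Theorem~\ref{thm:unconditional} refutes (ii) and Theorem~\ref{thm:oracle} refutes (iii).
\end{proof}

\subsection{Comparison with Port-Based Access}
\label{sec:ports}

In the model $\NCC_0^*(C)$ of \cite[Def.~33]{SW25}, a node $v$ has $C$ words of memory and no neighbor list. It addresses its neighbors by port numbers, and a function $f_v$ maps an ID to the corresponding port, or to $\bot$ for a non-neighbor. The simulation in \cite{SW25} treats algorithms that apply $f_v$ to the IDs which a node has learned and stores. Under this rule, no assumption on the graph is needed.

\begin{lemma}
\label{lem:ports}
Fix $\delta\in(0,1)$ and let $C\le n$. Suppose that in an $\NCC_0^*(C)$ algorithm, each node $v$ applies $f_v$ only to IDs that it holds at the start of the current phase. Then the algorithm can be simulated on arbitrary graphs in $\MPC(M,S)$ with $S\in\bigO(C+n^\delta)$ and $M\in\bigO(n+m/S)$.
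\end{lemma}

\begin{proof}
By sorting and ranking, we assign a machine to each vertex, give it the degree of that vertex, and build a distributed table of the triples $(v,j,u)$ such that $u$ is the $j$-th neighbor of $v$. Before each phase, the machine of $v$ looks up $f_v(u)$ for the $\bigO(C)$ IDs $u$ that it holds. After the phase, it looks up the receiving machine of each outgoing message. These are $\bigO(nC)$ requests to tables of size $\bigO(n+m)$, which take $\bigO(1)$ rounds.
\end{proof}

The rule itself cannot be dropped. If $f_v$ may be applied to any element of $\cI$, then a node can enumerate its neighbors in increasing order by scanning $\cI$, and so it solves $\Pi^H_c$ in $0$ rounds. By Theorem~\ref{thm:oracle} and Lemma~\ref{lem:examples}, a simulation with $S=n^{4\delta}$ and $\delta<1/4$ is then impossible in the random-oracle model, already for any constant arboricity $a>1/(1-4\delta)$.

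\clearpage
\phantomsection
\addcontentsline{toc}{section}{\refname}
\clearpage
\appendix
\section{Auxiliary Routines and Facts}

\subsection{Basic MPC Routines}
\label{app:routines}

\begin{lemma}[\cite{Goo99,GSZ11}]
\label{lem:primitives}
Let $S\ge n^\delta$ for a constant $\delta>0$. Given $\poly(n)$ records of a common length of at most $n^{\delta/2}$ words, $\MPC$ can sort them and compute prefix sums, deterministically in $\bigO(1)$ rounds and with total memory linear in their size. The same holds for sums, minima and prefix sums within the groups of records that share a key, where every record learns its result.
\end{lemma}

\subparagraph*{Lookups and copies} Given a table with at most one value per key, any number of requests can learn the value for their key, or its absence, by one aggregation over the table and the requests. To make $t$ copies of each record, we number the records, create the requests $(i,1),\dots,(i,t)$ for each record number $i$ evenly across the machines, and perform a lookup. Both operations use memory linear in the size of their input and output.

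\subparagraph*{Comparing traces} A trace may be too long for one machine. We compare traces with the naming technique of \cite{KMR72}, where $g$ is as in Section~\ref{sec:upper}.

\begin{lemma}
\label{lem:naming}
Given $A\subseteq V$, we can assign a name of $\bigO(1)$ words to every vertex such that two vertices get the same name if and only if they have the same trace on $A$. This takes $\bigO(1)$ rounds deterministically with total memory $\bigO(g(n+m))$.
\end{lemma}

\begin{proof}
Vertices with empty trace get the name $0$. Write every other trace as a sorted list. Cut each list into consecutive chunks of $g$ entries, padding the last chunk with zeros. Sort all chunks lexicographically, which is possible since $g\in o(n^{\delta/2})$, and replace each chunk with its positive rank among the distinct chunks. Two lists are equal after this operation if and only if they were equal before, and a list of length $b$ shrinks to length $\lceil b/g\rceil$. After $\lceil\log_gn\rceil$ repetitions, every list has a single entry, which we use as the name.
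\end{proof}

\subsection{VC-Density of Some Graph Classes}

\begin{lemma}
\label{lem:examples}
For every integer $a\ge1$, the class of graphs of arboricity at most $a$ has VC-density $a$. The class of interval graphs has VC-density $2$.
\end{lemma}

\begin{proof}
Let $G$ have arboricity at most $a$ and let $|A|=k$. If $p$ vertices outside $A$ have more than $a$ neighbors in $A$, then counting edges gives $(a+1)p\le a(k+p)$, so $p\le ak$. All other vertices outside $A$ have traces of size at most $a$. Hence there are $\bigO(k^a)$ traces. Conversely, take an independent set $A$ of size $k$ and add, for every $a$-element subset, a vertex with this subset as its neighborhood. This graph is a union of $a$ star forests and has at least $\binom ka$ traces on $A$.

In an interval graph, the trace of an interval on $k$ given intervals is determined by the positions of its two endpoints relative to their $2k$ endpoints, unless it is one of the given intervals. This allows $\bigO(k^2)$ traces. If the $k$ intervals are pairwise disjoint, each of the $\Omega(k^2)$ runs of consecutive intervals can be made a trace.
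\end{proof}

\end{document}
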